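# Penalized Likelihood Regression in Reproducing Kernel Hilbert Spaces without Complete Cases or a Covariate Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Standard treatments of missing covariates need either a model for the covariate distribution or a supply of complete cases. We consider an arbitrary $n\times d$ covariate matrix whose entries are observed independently with a known probability $\rho$, all responses being observed. We show that a single completion of the matrix approximately reproduces the full data penalized likelihood estimate for every radial kernel that is positive definite in all dimensions. For Gaussian and Poisson responses with bounded mean square and a fixed smoothing parameter, the uniform error is $O(n^{-\theta/2}\log^6(nd))$, where $\theta=\min\{1,\rho/(1-\rho)\}$. The exponent is optimal when $d\ge\log^4n$. For Binomial responses we obtain a power of this rate. We also treat Bernoulli regression over a ball of the Gaussian kernel space, with covariates in $[-n,n]^d$. If $\rho<1/2$ and $\log^4n\le d\le n^{o(1)}$, the minimax exponent lies between $\rho/2$ and $\rho/(2-2\rho)$. We have no efficient algorithm for the completions. For Gaussian responses we give a closed form estimator with a polynomial pointwise rate free of $d$, which is root-$n$ when the missing probability is at most $8.5\%$.

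**Keywords:** penalized likelihood regression, reproducing kernel Hilbert spaces, partially missing covariates, imputation, population recovery, minimax rates.

## 1. Introduction

### 1.1. Penalized likelihood regression with radial kernels

Suppose that responses $y_1,\dots,y_n$ are recorded with covariate vectors $x_1,\dots,x_n\in\mathbb R^d$, the rows of a matrix $X$. The log-likelihood of a regression function $f$ at $(y,x)$ is $yf(x)-b(f(x))$. Here $b$ is the cumulant function of a nondegenerate exponential family and is finite on $\mathbb R$. Thus $b$ is real analytic and $b''>0$. Gaussian, Poisson and Binomial data are included.

The full data estimate $f_{\lambda,X}$ minimizes
$$
\frac1n\sum_{i=1}^n\{b(f(x_i))-y_if(x_i)\}+\frac\lambda2\|f\|_{\mathcal H}^2 \tag{1.1}
$$
over a reproducing kernel Hilbert space (RKHS) $\mathcal H$. We take its kernel to be
$$
K(x,x')=\int_{[0,\infty)} e^{-s\|x-x'\|^2}\,\Pi(ds), \tag{1.2}
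$$
where $\Pi$ is a probability measure, and write $K_x=K(x,\cdot)$. By Schoenberg (1938), these are the normalized continuous radial kernels that are positive definite in every dimension. The Gaussian and Matérn kernels are examples.

### 1.2. Missing covariate data and related problems

Ma, Dai, Klein, Klein, Lee and Wahba (2010) extended penalized likelihood regression in an RKHS to partially missing covariates. Following Ibrahim (1990), they specify a parametric covariate distribution and integrate the missing values out. In a case study they delete some covariate values and find that their fit nearly reproduces the original analysis. Their existence theorem assumes some exactly observed subjects, unless only constants are unpenalized, and they give no error bound.

We ask when the original analysis can be recovered with no covariate model and no complete cases. If each entry is observed with probability $\rho$, a subject is complete with probability $\rho^d$. This is about $10^{-11}$ when $d=300$ and 8% of the entries are missing. Moreover, a radial kernel contains interactions of every order, including many among covariates that are never observed together.

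Under independent deletion with known $\rho$, recovery is nevertheless possible for every covariate matrix, even when $d$ grows exponentially in a small power of $n$. For Gaussian and Poisson responses at fixed $\lambda$, we determine the best rate up to logarithms. It is root-$n$ until half of the entries are missing.

The closest earlier work concerns *population recovery*, where the probabilities of binary strings are estimated from samples with erased bits. See Dvir, Rao, Wigderson and Yehudayoff (2012), Moitra and Saks (2013), and De, O'Donnell and Servedio (2017). Polyanskiy, Suresh and Wu (2017) found the exponent $\theta$ and the transition at one half for that problem. We borrow their analytic continuation argument and their extremal function. Our estimator of a single kernel value adapts the smoothing device of Orlitsky, Suresh and Wu (2016).

These results concern one linear functional at a time on a finite set. An RKHS fit is a nonlinear functional, and it involves a continuum of centers in $\mathbb R^d$. We handle it with three new ingredients:

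- a uniform law over all centers and bandwidths that costs only powers of $\log(nd)$;
- an interpolation inequality in the RKHS norm;
- a splitting of each incomplete record into two independent ones.

In regression, Loh and Wainwright (2012) treat sparse linear models. Ray Choudhury, Verchand, Samworth and Pananjady (2026) treat linear logistic regression with bounded covariates of unknown distribution. Cesa-Bianchi, Shalev-Shwartz and Shamir (2010) learn kernel predictors from several independent noisy copies of each record. Their bound for the Gaussian kernel is exponential in the squared norm of the covariates. In imputation, Basteri, Ciliberto and Rudi (2026) prove consistency for the observable marginals, and Zou, Hu, Kremling and Näf (2026) study nonparametric maximum likelihood under missingness at random. We know of no earlier polynomial guarantee for a nonparametric kernel fit that holds for arbitrary covariates in high dimension.

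### 1.3. Outline of paper

Section 2 constructs the completion, shows that it recovers the full data estimate, and gives a matching lower bound. Section 3 treats estimation of the true regression function. Section 4 gives the closed form estimator, and Section 5 concludes. The longer proofs are in the appendices.

## 2. Recovery of the full data analysis (theory)

### 2.1. Notations and model

ASSUMPTION A.1. The matrix $X$ and the responses are fixed and arbitrary, with $n\ge3$. The responses are observed. The entry $x_{ij}$ is observed when $R_{ij}=1$, where the $R_{ij}$ are independent Bernoulli($\rho$) variables and $0<\rho<1$ is known.

Put
$$
p=\min(\rho,\tfrac12),\qquad \theta=\frac p{1-p},\qquad \ell=\log(nd),\qquad Y=\max\Big\{1,\Big(\frac1n\sum_i y_i^2\Big)^{1/2}\Big\}.
$$
Unless stated otherwise, $C$ and $c$ are positive constants depending only on $\rho$. The symbol $\circ$ denotes the entrywise product. The procedures of Sections 2 and 3 first discard observed entries at random, so that the $R_{ij}$ become Bernoulli($p$).

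**Remark 1.** The same thinning covers known unequal probabilities $\rho_{ij}\ge\rho$. It also covers some nonignorable mechanisms. Suppose that row $i$ reveals a uniformly random set of $N_i\ge\rho d$ entries, where $N_i$ is any function of the full data. Keeping Binomial$(d,\rho')$ of them, with $\rho'<\rho$, gives A.1 at level $\rho'$ except with probability $ne^{-2d(\rho-\rho')^2}$.

Let $g_{a,s}(x)=e^{-s\|x-a\|^2}$. Let $\omega$ range over the two weight vectors $(1,\dots,1)$ and $(y_1,\dots,y_n)/Y$. For a matrix $Z$ with rows $z_i$, define
$$
D(X,Z)=\max_\omega\ \sup_{a\in\mathbb R^d,\,s\ge0}\Big|\frac1n\sum_i\omega_i\{g_{a,s}(x_i)-g_{a,s}(z_i)\}\Big|.
$$

### 2.2. Completion by kernel moments

Write $t(x;a,s)$ for the vector with entries $1-e^{-s(x_j-a_j)^2}$, so that $g_{a,s}(x)=\prod_j(1-t_j)$. Let $e_k$ be the $k$th elementary symmetric polynomial. Let $G_k$ be the sum of a standard normal variable and $k$ standard exponential variables, all independent. Define
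$$
\Gamma(t)=\Gamma_{p,L}(t)=\sum_{k=0}^d(-1/p)^k\,P(G_k\le L)\,e_k(t). \tag{2.1}
$$

A *completion* is a matrix that agrees with $X$ at the observed entries. With $L=\theta\log n$, set
$$
\Delta(Z)=\max_\omega\ \sup_{a,\,s>0}\Big|\frac1n\sum_i\omega_i\big\{g_{a,s}(z_i)-\Gamma(R_i\circ t(x_i;a,s))\big\}\Big|.
$$
This criterion uses only observed entries. Let $\hat X$ be any completion that minimizes $\Delta$ to within $1/n$. Our main theorem is the following.

THEOREM 2.1. *Under A.1, with probability at least $1-1/n$, every such $\hat X$ satisfies*
$$
D(X,\hat X)\le C\,n^{-\theta/2}\log^6(nd).
$$

The theorem follows from two lemmas, proved in Appendix A. Write $S(t)=\sum_jt_j$.

LEMMA 2.2. *Let $0<p\le1/2$, $L\ge1$ and $V=Le^{L(1-2p)/(2p)}$. Let $R$ have independent Bernoulli($p$) entries. For $t,t'\in[0,1]^d$, with constants depending only on $p$,*

1. $|E\,\Gamma(R\circ t)-\prod_j(1-t_j)|\le e^{-L/2}$;
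2. $|\Gamma(t)|\le CV\exp\{-c\sqrt{S(t)/L}\}$;
3. $|\Gamma(t)-\Gamma(t')|\le CV\sqrt L\,\{|S(t)-S(t')|+\|t-t'\|\}$.

LEMMA 2.3. *Let $\Lambda,\Lambda_1\ge1$. Suppose that $\Phi:[0,1]^d\to[-1,1]$ satisfies $|\Phi(t)|\le n^{-1/2}$ whenever $S(t)>\Lambda$, and*
$$
|\Phi(t)-\Phi(t')|\le\Lambda_1\{|S(t)-S(t')|+\|t-t'\|\}.
$$
*If $\sum\omega_i^2\le n$, then with probability at least $1-1/(2n)$,*
$$
\Xi:=\sup_{a,\,s>0}\Big|\sum_i\omega_i\big\{\Phi(R_i\circ t(x_i;a,s))-E\,\Phi(R_i\circ t(x_i;a,s))\big\}\Big|\le C\Lambda\Lambda_1\ell^{3/2}\sqrt n .
$$

Lemma 2.3 is the reason that the dimension enters only through $\log d$. A center $a$ matters only if it is close to many rows on their observed entries. A few of those rows then cover almost all columns, and together they locate $a$ up to a ball of small radius.

**Proof of Theorem 2.1.** Since $D\le2$, we may assume that $L\ge1$. We have $e^{-L/2}=n^{-\theta/2}$ and $V=Ln^{(1-\theta)/2}$. By Lemma 2.2, the function $\Phi=\Gamma/(CV)$ satisfies the conditions of Lemma 2.3 with $\Lambda=C\ell^3$ and $\Lambda_1=C\ell^{1/2}$. Hence, with probability at least $1-1/n$,
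$$
\Delta(X)\le n^{-\theta/2}+CV\ell^5n^{-1/2}\le Cn^{-\theta/2}\ell^6 .
$$
The true matrix is itself a completion. Therefore $D(X,\hat X)\le\Delta(X)+\Delta(\hat X)\le2\Delta(X)+1/n$. $\Box$

### 2.3. The penalized likelihood estimate

We now fit (1.1) to the completed matrix as if it were the true one.

THEOREM 2.4. *Let $\lambda\ge\lambda_0>0$ and $Y\le Y_0$. There are $C_1<\infty$ and $\gamma\in(0,1]$, depending only on $b,\lambda_0,Y_0$, such that for all matrices $X,Z$ and all kernels (1.2),*
$$
\|f_{\lambda,Z}-f_{\lambda,X}\|_\infty\le C_1\,D(X,Z)^\gamma .
$$
*If $b$ is entire, as for Gaussian and Poisson data, then $\gamma=1$. For Gaussian data one may take $C_1=Y\lambda^{-1}(1+\lambda^{-1})^2$.*

**Proof** See Appendix A. $\Box$

The completion $\hat X$ does not depend on $b$, $K$ or $\lambda$. Theorems 2.1 and 2.4 therefore hold simultaneously over kernels and over $\lambda\ge\lambda_0$, and these may be chosen after seeing the data.

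### 2.4. Optimality of the rate

THEOREM 2.5. *Assume A.1. Fix $b$, $\lambda$ and a kernel with $\Pi(\{0\})=0$. Let all responses equal a value $y_0\ne b'(0)$. Put*
$$
r_n=\begin{cases}n^{-1/2}&\text{if }\rho\ge1/2,\\ n^{-\theta/2}\log^{-10}n&\text{if }\rho<1/2\text{ and }d\ge\log^4n.\end{cases}
$$
*There is $c_1=c_1(\rho,b,\lambda,y_0)>0$ with the following property. For large $n$ and every estimator $T$, some matrix $X$ satisfies*
$$
P\{|T-f_{\lambda,X}(0)|\ge c_1r_n\}\ge1/4 .
$$

By Theorem 2.4, the exponent in Theorem 2.1 is optimal as well. The proof uses the following version of the construction of Polyanskiy, Suresh and Wu (2017). Their lower bound is stated for $d$ at least of order $n$, and we need a much smaller dimension.

LEMMA 2.6. *Let $\rho<1/2$, $d\ge\log^4n$ and $0\le\beta\le1/4$, and let $n$ be large. There are laws $P_0,P_1$ on $\{0,1\}^d$ with*
$$
P_0(0)=\delta,\qquad P_1(0)=2\delta,\qquad \delta\ge n^{-\theta/2}\log^{-10}n,
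$$
*and with the following property. Attach to $x$ a Bernoulli label whose mean is $1/2$ if $x\ne0$. At $x=0$ let the mean be $1/2+2\beta$ under $P_0$ and $1/2+\beta$ under $P_1$. Then the total variation distance between the two laws of $n$ independent labelled incomplete rows tends to zero.*

**Proof** See Appendix A. $\Box$

**Proof of Theorem 2.5.** Let $X$ be $M$ times a binary matrix, and let $q$ be its fraction of zero rows. As $M\to\infty$, the Gram matrix of the distinct points tends to the identity. Hence $f_{\lambda,X}(0)\to\varphi(q)$, where
$$
\lambda\varphi=q\{y_0-b'(\varphi)\}.
$$
The convergence is uniform over the finitely many binary matrices. The derivative $\varphi'=\{y_0-b'(\varphi)\}/\{\lambda+qb''(\varphi)\}$ does not vanish on $[0,1]$. It therefore suffices to prove the bound for estimators of $q$.

If $\rho<1/2$, draw the rows from $P_0$ or $P_1$. Since $n\delta\to\infty$, we have $q/\delta\to1$ or $2$ in probability. An estimator accurate to $\delta/4$ with probability $3/4$ would distinguish the two laws, contrary to Lemma 2.6.

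If $\rho\ge1/2$, fill the first column with fair bits and the others with zeros. Given the observations, $nq$ is a known number plus a Binomial$(N,1/2)$ variable. Here $N\ge(1-\rho)n/2$ with probability tending to one. Such a variable falls in any given interval of length $c\sqrt n$ with probability at most $1/2$. $\Box$

## 3. Estimation of the regression function

We turn from the full data estimate to the true function.

ASSUMPTION B.1. The kernel is $K(x,x')=e^{-\|x-x'\|^2}$. The pairs $(x_i,y_i)$ are independent, and the $x_i$ have an arbitrary unknown law $P$ on $[-n,n]^d$. Given $x_i$, the response is Bernoulli with logit $f^*(x_i)$, where $\|f^*\|_{\mathcal H}\le B$ and $B>0$ is known. Conditionally on the data, A.1 holds.

Let
$$
\mathcal R_n=\inf_{\hat f}\ \sup_{P,f^*}E\int(\hat f-f^*)^2\,dP .
$$

THEOREM 3.1. *Under B.1, for large $n$ and with constants depending only on $\rho$ and $B$:*

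1. $\mathcal R_n\le C\min\{n^{-\theta/4}\ell^3,\ (d\ell/n)^{p/2}\}$;
2. $\mathcal R_n\ge c\,n^{-\theta/2}\log^{-10}n$, *if $\rho<1/2$ and $d\ge\log^4n$;*
3. $\mathcal R_n\ge c\,n^{-1/\log_2(2+2/\rho)}$, *if $d\ge\log n$.*

For $\rho<1/2$ and $\log^4n\le d\le n^{o(1)}$, this gives
$$
n^{-\rho/(2-2\rho)-o(1)}\le\mathcal R_n\le n^{-\rho/2+o(1)} .
$$
The ratio of the two exponents tends to one as $\rho\to0$.

With complete data, the proof of part 1 gives the rate $n^{-1/2}$. Part 3 shows that every $\rho<1$ makes the exponent strictly smaller than $1/2$. In this respect the estimation of $f^*$ differs from the recovery of a fit at fixed $\lambda$.

The upper bound needs closeness in the RKHS norm. Define
$$
D_K(X,Z)=\max_\omega\|\mu_\omega\|_{\mathcal H},\qquad \mu_\omega=\frac1n\sum_i\omega_i(K_{x_i}-K_{z_i}).
$$
Since $\|\mu_\omega\|_{\mathcal H}^2\le2\|\mu_\omega\|_\infty$, we have $D_K^2\le2D$. This bound halves the exponent, and the next lemma avoids the loss.

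For a signed measure $\nu$, let $\|\nu\|_1$ be its total variation norm. Let $\nu_R$ be its marginal on the coordinates with $R_j=1$.

LEMMA 3.2. *Let $R$ have independent Bernoulli($p$) entries. For every finitely supported $\nu$ and every kernel (1.2),*
$$
\Big\|\int K_x\,d\nu(x)\Big\|_{\mathcal H}\le\|\nu\|_1^{1-\theta}\,\big(E\|\nu_R\|_1^2\big)^{\theta/2}.
$$

**Proof** Fix $s$, write $t=t(x;x',s)$, and put
$$
F(w)=\iint\prod_j(1-t_j/w)\,d\nu(x)\,d\nu(x').
$$
When $\operatorname{Re}w\ge1/2$, each factor has modulus at most one, so $|F(w)|\le\|\nu\|_1^2$. Applying the *same* mask to both points gives
$$
F(w)=E\iint\prod_{j:R_j=1}\Big(1-\frac{t_j}{pw}\Big)\,d\nu_R\,d\nu_R .
$$
Hence $|F(w)|\le E\|\nu_R\|_1^2$ on the line $\operatorname{Re}w=1/(2p)$.

Now $1=(1-\theta)/2+\theta/(2p)$. Hadamard's three lines theorem therefore bounds $F(1)$ by $\|\nu\|_1^{2-2\theta}(E\|\nu_R\|_1^2)^\theta$. The integral of $F(1)$ against $\Pi(ds)$ is the squared norm. $\Box$

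PROPOSITION 3.3. *Assume A.1, with binary responses and $|x_{ij}|\le n$. Let $K$ be a kernel (1.2) with $\int s\,\Pi(ds)\le1$. There is a matrix $\tilde X$, determined by $K$ and the observations, such that with probability at least $1-1/n$,*
$$
D_K(X,\tilde X)\le C(d\ell/n)^{p/2}.
$$

The proofs of Proposition 3.3 and Theorem 3.1 are in Appendix A.

## 4. Recovery of the full data analysis (computation)

For Gaussian responses, the search over completions can be replaced by one linear system.

Put $\rho'=1-\sqrt{1-\rho}$ and $q=(\rho')^2\ge\rho^2/4$. If $R',R''$ are independent Bernoulli($\rho'$) arrays, their entrywise maximum has the law of $R$. We may therefore draw $(R',R'')$ from its conditional law given that this maximum equals $R$. Each incomplete record then yields two independent incomplete records.

Define
$$
\Gamma_*(t)=\begin{cases}\prod_j(1-t_j/q)&\text{if }q\ge1/2,\\ \Gamma_{q,L}(t)\ \text{ with }L=(q/6)\log n&\text{if }q<1/2.\end{cases}
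$$
Let $x_0$ be the point of evaluation, and put $R'_0=(\rho',\dots,\rho')$. For $0\le i\le n$ and $1\le l\le n$, set
$$
H_{il}=\int\Gamma_*\big(R'_i\circ R''_l\circ t(x_i;x_l,s)\big)\,\Pi(ds).
$$
Let $M$ be the matrix $(H_{il}/n)_{i,l\ge1}$, and let $m$ be the row vector $(H_{0l}/n)_l$. The estimator is
$$
\tilde f(x_0)=m\,(M+\lambda I)^{-1}y, \tag{4.1}
$$
truncated to $[-Y/\lambda,Y/\lambda]$. It is set to zero if the inverse does not exist.

For the Gaussian kernel, (4.1) costs $O(n^2d^2+n^3)$ arithmetic operations once the coefficients in (2.1) are tabulated. The matrix $M$ is not symmetric, and it need not be close to the true Gram matrix divided by $n$. The proof rests on the fact that certain products of its error terms nearly vanish.

THEOREM 4.1. *Assume A.1, $b(t)=t^2/2$ and $0<\lambda\le1$. For every $d$, every kernel (1.2) and every $x_0$,*
$$
E|\tilde f(x_0)-f_{\lambda,X}(x_0)|\le CY\lambda^{-6}n^{-\alpha}.
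$$
*Here $\alpha=1/2$ if $1-\rho\le3/2-\sqrt2\approx0.0858$, and $\alpha=q/12\ge\rho^2/48$ otherwise.*

**Proof** See Appendix B. $\Box$

By Theorem 2.5, the rate in $n$ is optimal in the first case.

## 5. Concluding remarks

Under independent deletion with known probabilities, a radial kernel analysis can be recovered from any covariate matrix. Neither a covariate model nor complete cases are needed.

Several questions remain open. We have not shown that the optimal completion can be computed in polynomial time. The exponent $\gamma$ for Binomial data at fixed $\lambda$ is not claimed to be sharp, and Theorem 3.1 leaves a gap for each fixed $\rho$. We have also not treated unpenalized null spaces or general smoothing spline ANOVA kernels.

## Appendix A. Technical proofs

**Proof of Lemma 2.2.** Let $w_0=1/(2p)+1/L$ and
$$
h(w)=\frac{\exp\{L(w-1)+(w-1)^2/2\}}{w-1}.
$$
We have $Ee^{-(w-1)G_k}=w^{-k}e^{(w-1)^2/2}$. Laplace inversion therefore gives
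$$
\Gamma(t)=\frac1{2\pi \mathrm i}\int_{\operatorname{Re}w=w_0}F(t)\,h(w)\,dw,\qquad F(t)=\prod_j(1-\zeta t_j),\qquad \zeta=\frac1{pw}.
$$

Taking the expectation over $R$ replaces $F$ by $\prod_j(1-t_j/w)$. This product has modulus at most one on $\operatorname{Re}w\ge1/2$. Move the contour to $\operatorname{Re}w=1/2$. The residue at $w=1$ is $\prod_j(1-t_j)$. The remaining integral is at most $2e^{1/8}(2\pi)^{-1/2}e^{-L/2}\le e^{-L/2}$. This proves part 1.

On the line $w=w_0+\mathrm iv$ we have
$$
|h(w)|\le CVe^{-v^2/2},\qquad \frac c{1+v^2}\le|\zeta|^2\le4,\qquad \operatorname{Re}(1/\zeta)=\frac12+\frac pL .
$$
Put $\kappa=p|\zeta|^2/L\le2$. Then $|1-\zeta t_j|^2\le1-2\kappa t_j$, so $|F(t)|\le e^{-\kappa S(t)}$. Part 2 follows on integrating, because $(1+v^2)/4+\kappa S\ge c\sqrt{S/L}$.

For part 3, let $F_{-j}$ be the product with the $j$th factor omitted. Then
$$
\partial_jF=-\zeta F-\zeta^2t_jF_{-j}.
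$$
The first term does not depend on $j$ and has modulus at most 2. For the second,
$$
|\zeta|^4\sum_jt_j^2|F_{-j}|^2\le|\zeta|^4Se^{-2\kappa(S-1)}\le C|\zeta|^4/\kappa\le CL .
$$
Integrate along the segment from $t$ to $t'$, and then over $v$. $\Box$

**Proof of Lemma 2.3.** Write $\sigma=\sqrt s$ and $\tau(u)=1-e^{-u^2}$, so that $t_{ij}=\tau(\sigma(x_{ij}-a_j))$. We use the inequalities
$$
\tau(u+v)\le2\tau(u)+2\tau(v),\qquad \tau'(u)^2\le4\tau(u),\qquad \min(u^2,1)\le2\tau(u),\qquad |\tau'|\le1 .
$$
The first holds because $2\tau(u-v)$ is a squared distance in the Gaussian RKHS. The proof has four steps.

(i) *Finitely many scales suffice.* Let $\epsilon=1/(nd)$ and $T=2nd$. Call $\sigma$ and $\sigma'$ equivalent if they give the same value of $\lfloor\min(\sigma h,T)/\epsilon\rfloor$ for every gap $h=|x_{ij}-x_{i'j}|$. There are at most $3n^4d^3$ classes.

Given $a$ and equivalent $\sigma,\sigma'$, we construct $a'$ one coordinate at a time. Let $x_{kj}$ be the entry of column $j$ nearest to $a_j$. If $\sigma|x_{kj}-a_j|>T/2$, take $a'_j$ far from the whole column. Otherwise, solve $\sigma'(x_{kj}-a'_j)=\sigma(x_{kj}-a_j)$.

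For each $i$, the numbers $\sigma(x_{ij}-a_j)$ and $\sigma'(x_{ij}-a'_j)$ either differ by at most $\epsilon$ or both have modulus at least $T/2$. Hence each $t_{ij}$ changes by at most $\epsilon$. Keeping one scale from each class therefore reduces $\Xi$ by at most $4\Lambda_1$.

(ii) *Localization.* Let $\varepsilon_i$ be independent random signs. By symmetrization, it suffices to bound the expectation of
$$
\sup_{a,\sigma}\Big|\sum_i\varepsilon_i\omega_i\Phi(R_i\circ t_i)\Big|. \tag{A.1}
$$
Let $m=\lceil2\ell/p\rceil$. The probability that $R$ has an all-zero $m\times m$ submatrix is at most $(nd)^me^{-pm^2}\le1/n$. Since (A.1) is at most $n$, this event contributes at most one. From now on, fix $R$ outside it.

Call row $i$ active for $(a,\sigma)$ if $\sum_jR_{ij}t_{ij}\le\Lambda$. If fewer than $m$ rows are active, the sum in (A.1) has modulus at most $\sqrt{mn}+\sqrt n$.

Otherwise, let $J$ be a set of $m$ active rows. Let $c^J_j$ be the first observed entry of column $j$ among these rows, or zero if there is none. The second case occurs for fewer than $m$ columns. Thus $v=\sigma(a-c^J)$ belongs to
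$$
\mathcal V=\Big\{v:\sum_j\tau(v_j)\le r\Big\},\qquad r=m(\Lambda+1).
$$
With $u_{ij}=\sigma(x_{ij}-c^J_j)$, it remains to bound the maximum over $(J,\sigma)$ of
$$
\Xi_{J,\sigma}=\sup_{v\in\mathcal V}\Big|\sum_i\varepsilon_i\omega_i\Phi\big(R_i\circ\tau(u_i-v)\big)\Big| ,
$$
where $\tau$ acts entrywise.

(iii) *One pair $(J,\sigma)$.* Let $I=\{i:\sum_jR_{ij}\tau(u_{ij})\le4r\}$. For $i\notin I$ and $v\in\mathcal V$, we have $\sum_jR_{ij}\tau(u_{ij}-v_j)>r>\Lambda$. These rows contribute at most $\sqrt n$.

For the other rows we use the vector contraction inequality of Maurer (2016). It states that if $\psi_i(v)-\psi_i(v')\le\|\phi_i(v)-\phi_i(v')\|$ for real $\psi_i$ and vector valued $\phi_i$, then
$$
E\sup_v\sum_i\varepsilon_i\psi_i(v)\le\sqrt2\,E\sup_v\sum_{i,k}\varepsilon_{ik}\phi_{ik}(v),
$$
where the $\varepsilon_{ik}$ are independent signs. Take $\phi_i$ to be $\sqrt2\Lambda_1\omega_i$ times the vector $R_i\circ\tau(u_i-v)$, with the sum of its entries appended as coordinate zero. Center at $v=0$ and treat both signs of the sum. This gives
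$$
E\,\Xi_{J,\sigma}\le2\sqrt n+4\Lambda_1E\sup_{v\in\mathcal V}\sum_j\{T_j(v_j)-T_j(0)\},
$$
where
$$
T_j(v)=\sum_{i\in I}\xi_{ij}\tau(u_{ij}-v),\qquad \xi_{ij}=\omega_iR_{ij}(\varepsilon_{i0}+\varepsilon_{ij}).
$$

Let $W=\max_{j,u}|\sum_{i\in I}\xi_{ij}1(u_{ij}\le u)|$. This is a maximum of at most $nd$ sub-Gaussian sums, so $EW\le C\sqrt{n\ell}$. The functions $\tau$ and $\tau''$ are bounded and of bounded variation. Summation by parts therefore gives $|T_j|+|T_j''|\le CW$ everywhere.

Using Taylor's formula when $|v_j|\le1$, we obtain
$$
T_j(v_j)-T_j(0)\le T_j'(0)\,v_j1(|v_j|\le1)+CW\tau(v_j).
$$
For $v\in\mathcal V$, the sum over $j$ is at most $\{2r\sum_jT_j'(0)^2\}^{1/2}+CrW$. By the definition of $I$,
$$
E\sum_jT'_j(0)^2=2\sum_{i\in I}\omega_i^2\sum_jR_{ij}\tau'(u_{ij})^2\le32rn .
$$
Hence $E\,\Xi_{J,\sigma}\le C\Lambda_1r\sqrt{n\ell}$.

(iv) *All pairs.* Changing $\varepsilon_i$ changes $\Xi_{J,\sigma}$ by at most $2|\omega_i|$. By the bounded differences inequality, the maximum over the at most $3n^{m+4}d^3$ pairs adds at most $C\sqrt{nm\ell}$ to the expectation. Thus $E\,\Xi\le C\Lambda\Lambda_1\ell^{3/2}\sqrt n$.

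Finally, changing $R_i$ changes $\Xi$ by at most $2|\omega_i|$. A second application of the same inequality completes the proof. $\Box$

**Proof of Theorem 2.4.** Let $\mathcal A$ consist of the functions $\int g_{a,s}\,d\alpha(a,s)$, with $\alpha$ a finite signed measure. Its norm is the infimum of $\|\alpha\|_1$ over all representations.

A product $g_{a,s}g_{a',s'}$ is a multiple, at most one, of some $g_{a'',s+s'}$. Hence this norm is submultiplicative. Also $\|1\|_{\mathcal A}\le1$ and $\|K_x\|_{\mathcal A}\le1$. The discrepancy $D=D(X,Z)$ bounds the weighted differences of averages for every function in the unit ball of $\mathcal A$.

Write $f=f_{\lambda,X}$ and $\hat f=f_{\lambda,Z}$. Stationarity gives
$$
\lambda f=\frac1n\sum_i\{y_i-b'(f(x_i))\}K_{x_i}, \tag{A.2}
$$
and likewise for $\hat f$. Take the inner product with $f$ and use that $b'$ is increasing. This yields
$$
\|f\|_\infty\le\|f\|_{\mathcal H}\le M_0:=(Y_0+|b'(0)|)/\lambda_0 .
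$$
Then (A.2) gives $\|f\|_{\mathcal A}\le M_1:=(Y_0+\max_{|t|\le M_0}|b'(t)|)/\lambda_0$. Both bounds also hold for $\hat f$.

Put $h=\hat f-f$ and $W=\max_{|t|\le M_0}b''(t)$. Subtracting the two stationarity equations gives
$$
\lambda h+\frac1n\sum_iw_ih(x_i)K_{x_i}=e,\qquad 0\le w_i\le W, \tag{A.3}
$$
where
$$
e=\frac1n\sum_i\Big[\{y_i-b'(\hat f(z_i))\}K_{z_i}-\{y_i-b'(\hat f(x_i))\}K_{x_i}\Big].
$$

Let $A=n^{-1}\sum_iw_i|h(x_i)|$. Evaluate (A.3) at $x_k$, multiply by $w_kh(x_k)$ and average over $k$. Since $K$ is positive semidefinite, $\lambda n^{-1}\sum_kw_kh(x_k)^2\le A\|e\|_\infty$. The Cauchy–Schwarz inequality then gives $A\le W\|e\|_\infty/\lambda$. Returning to (A.3),
$$
\|h\|_\infty\le\lambda^{-1}(1+W/\lambda)\|e\|_\infty .
$$
For every $\psi\in\mathcal A$,
$$
\|e\|_\infty\le D\,(Y+\|\psi\|_{\mathcal A})+2\|\psi-b'(\hat f)\|_\infty .
$$

If $b$ is entire, take $\psi=b'(\hat f)$. Its norm is at most $\sum_k|b^{(k+1)}(0)|M_1^k/k!$, so $\gamma=1$. For Gaussian data, $W=1$ and the residuals have mean square at most $Y^2$. Thus $\|\hat f\|_{\mathcal A}\le Y/\lambda$, which gives the stated constant.

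In general, $b'$ is real analytic, so its Chebyshev coefficients on $[-M_0,M_0]$ decay geometrically. By the three term recurrence, the $k$th Chebyshev polynomial of $\hat f/M_0$ has $\mathcal A$-norm at most $(1+2M_1/M_0)^k$. Truncating the expansion at degree $k$ gives
$$
\|e\|_\infty\le C_2(De^{C_2k}+e^{-k/C_2}),\qquad C_2=C_2(b,\lambda_0,Y_0).
$$
Optimizing over $k$ yields a positive power of $D$. $\Box$

**Proof of Lemma 2.6.** Let $L=\frac\theta2(\log n+11\log\log n)$. By setting any extra columns to zero, we may assume that $d=\lfloor L^4\rfloor$.

Put $r=1-1/L$ and $k_0=\lceil2L^2/\theta\rceil$, and define
$$
g(u)=\exp\Big\{-L\frac{1+ru}{1-ru}\Big\}=\sum_kg_ku^k,\qquad Q(u)=(1-u)\sum_{k<k_0}g_ku^k=\sum_{k}q_ku^k .
$$
Since $|g|\le1$ on $|u|<1/r$, we have $|g_k|\le r^k$. Thus $q_0=e^{-L}$, $|q_k|\le2$ and $\sum_kq_k=0$. We claim that
$$
|Q(u)|\le CLe^{-L/\theta}\qquad\text{if }|u-(1-\rho)|\le\rho+1/(2L). \tag{A.4}
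$$
Indeed, $z=ru$ then lies in the disc $|z-(1-\rho_1)|\le\rho_1$, where $\rho_1=1-r+r\rho\le\rho+1/L$. On this disc,
$$
\operatorname{Re}\frac{1+z}{1-z}\ge\frac{1-\rho_1}{\rho_1}\ge\frac1\theta-\frac CL .
$$
Hence $|g(u)|\le Ce^{-L/\theta}$. Also $|ru|\le1-1/(2L)$, so the discarded tail of the series is at most $2Le^{-L/\theta}$. This proves (A.4).

Let $\delta=e^{-L}/(4d)$, which has the stated size. Under $P_0$, the number of ones in $x$ is zero with probability $\delta$, and is otherwise uniform on $\{1,\dots,d\}$. Under $P_1$, add $q_k/(4d)$ to the probability of $k$ ones. In both cases, place the ones uniformly at random. For each value of the label, the joint probabilities then differ by $\{P_1(x)-P_0(x)\}/2$.

Let $N=\lceil\rho d+L^{2.6}\rceil$. By Hoeffding's inequality, with probability $1-o(1)$ no row reveals more than $N$ entries. It therefore suffices to treat the more informative experiment in which every row reveals $N$ uniformly chosen entries. There, the label and the number $o$ of revealed ones are sufficient.

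Let $H(o|k)$ be the hypergeometric probability of $o$ given $k$ ones. Put $E_o=\sum_kq_kH(o|k)$ and $\rho_0=N/d$. The coefficient of $u^ov^{N-o}$ in
$$
\sum_kq_kU^kW^{d-k}=W^dQ(U/W),\qquad U=1-\rho_0+\rho_0u,\quad W=1-\rho_0+\rho_0v,
$$
equals $E_o\,P\{\text{Binomial}(d,\rho_0)=N\}$. The last probability is at least $1/(d+1)$.

We bound this polynomial on $|u|=|v|=1$. If $|v-1|\le L^{-5/4}$, then (A.4) applies to $U/W$, because $\rho_0-\rho=O(L^{-1.4})$. Otherwise $|W|^2\le1-cL^{-5/2}$, and the polynomial is $O(k_0e^{-cL^{3/2}})$. Cauchy's estimate now gives $|E_o|\le CdLe^{-L/\theta}$.

The two probabilities of a given pair (label, $o$) differ by $E_o/(8d)$. Since $\sum_{k=0}^dH(o|k)=(d+1)/(N+1)\ge3/2$, each pair has $P_0$-probability at least $1/(8d)$. The $\chi^2$ divergence of one row is therefore at most
$$
Cd^2L^2e^{-2L/\theta}=o(1/n).\qquad\Box
$$

**Proof of Proposition 3.3.** We may assume that $d\ell<n$. Round all entries to a grid $\mathcal G\subset[-n,n]$ of mesh $1/(nd)$. Since $\|K_x-K_{x'}\|_{\mathcal H}^2\le2\|x-x'\|^2$, this changes $D_K$ by at most $2/n$. Put
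$$
k=\lceil(n/(d\ell))^p\rceil,\qquad u=9kd\ell,\qquad \beta=(u/n)^{\theta/2},\qquad V=(n/u)^{(1-\theta)/2}.
$$

Consider the functions on $\mathcal G^d$ of the form $e(x)+E\,\hat h_R(x)$. Here $\|e\|_\infty\le\beta$, each $\hat h_R$ depends only on the coordinates selected by $R$, and $E\|\hat h_R\|_\infty^2\le V^2$. These functions form a compact convex set with support function
$$
\nu\mapsto\beta\|\nu\|_1+V(E\|\nu_R\|_1^2)^{1/2}.
$$
Since $\beta^{1-\theta}V^\theta=1$, Lemma 3.2 shows that this dominates $\int h\,d\nu$ whenever $\|h\|_{\mathcal H}\le1$. By the separation theorem, every such $h$ belongs to the set.

Replace $\hat h_R$ by zero when $\|\hat h_R\|_\infty>V^2/\beta$. This adds at most $\beta$ to the bias. We have $V\sqrt{u/n}=V^2u/(\beta n)=\beta$. Bernstein's inequality therefore gives, with probability at least $1-2e^{-u}$,
$$
\Big|\frac1n\sum_i\omega_i\{h(x_i)-\hat h_{R_i}(x_i)\}\Big|\le C\beta . \tag{A.5}
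$$

Let $\mathcal W$ consist of the unit vectors obtained by normalizing sums $\sum_{l=1}^k(K_{a_l}-K_{a_l'})$ with $a_l,a_l'\in\mathcal G^d$. Then $\log|\mathcal W|\le6kd\ell$. So with probability at least $1-1/n$, (A.5) holds for all $h\in\mathcal W$ and both weights.

Choose $\tilde X$ on the grid to minimize the largest of these expressions, with $h(\tilde x_i)$ in place of $h(x_i)$. Then $|\langle h,\mu_\omega\rangle|\le C\beta$ for all $h\in\mathcal W$.

We finish with Maurey's sampling argument. Averaging $k$ randomly chosen terms of $\mu_\omega$ shows that some nonnegative multiple $\mu'$ of an element $h\in\mathcal W$ satisfies $\|\mu_\omega-\mu'\|_{\mathcal H}\le2/\sqrt k$. Hence
$$
\|\mu_\omega\|_{\mathcal H}\le|\langle h,\mu_\omega\rangle|+4/\sqrt k\le C(d\ell/n)^{p/2}.\qquad\Box
$$

**Proof of Theorem 3.1.** *Part 1.* We use the exponential loss
$$
\phi(f,y)=ye^{-f/2}+(1-y)e^{f/2}
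$$
of Friedman, Hastie and Tibshirani (2000). Its conditional excess risk is
$$
\frac{\cosh((f-f^*)/2)-1}{\cosh(f^*/2)}\ge\frac{(f-f^*)^2}{8\cosh(B/2)} .
$$

The kernel $K'=e^{K-1}$ has the form (1.2), with $\Pi$ the Poisson(1) law. Suppose that $\|f\|_{\mathcal H}\le B$. By the sum and product rules of Aronszajn (1950), the squared norm of $e^{\pm f/2}$ in the RKHS of $K'$ is at most $e^{1+B^2/4}$.

It follows that, uniformly over the ball, the average losses on $Z$ and on $X$ differ by at most $CD_{K'}(X,Z)$. The average loss on $X$ differs from its expectation by at most $Cn^{-1/2}$ in mean, again uniformly. This is the variance bound for an average in a Hilbert space.

The minimizer over the ball of the average loss on $Z$ thus has risk at most $C\{E\,D_{K'}(X,Z)+n^{-1/2}\}$. For the first bound, take $Z$ to be a (universally measurable) choice of $\hat X$ and use $D_{K'}^2\le2D$. For the second, take $Z=\tilde X$.

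*Part 2.* Multiply the binary vectors of Lemma 2.6 by $n$. Let $f_0$ and $f_1$ be the multiples of $K_0$ with the required logits at zero. Choose $\beta>0$ small enough that both have norm at most $B$.

At the other support points these functions are $O(e^{-n^2})$. The two sample laws are therefore still at total variation distance $o(1)$. Under the $j$th law, the loss is at least $\delta\{\hat f(0)-f_j(0)\}^2$. Le Cam's two point bound gives $\mathcal R_n\ge c\delta$.

*Part 3.* Let $m=\lfloor\log n/\log(2+2/\rho)\rfloor$. Let $P$ be uniform on $\{0,n\}^m$, with the other coordinates zero. Denote the Walsh characters of this cube by $\chi_A$, for $A\subset\{1,\dots,m\}$. For signs $\sigma_A$ and a small constant $c_0$, put
$$
g=c_0n^{-1/2}\sum_A\sigma_A\rho^{-|A|/2}\chi_A,\qquad P(y=1|x)=\frac{1+g(x)}2 .
$$
Then $\sum_xg(x)^2=c_0^2(2+2/\rho)^m/n\le c_0^2$. The Gram matrix of the cube has least eigenvalue $(1-e^{-n^2})^m\ge1/2$. So the logit $2\operatorname{artanh}g$ has an interpolant of norm at most $B$.

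Changing $\sigma_A$ affects an observation only when all coordinates in $A$ are revealed, which has probability $\rho^{|A|}$. The $\chi^2$ divergence of one row is thus at most $Cc_0^2/n$. Also $|\tanh(\hat f/2)-g|\le|\hat f-f^*|$ on the cube. Parseval's identity and Assouad's argument (Tsybakov, 2009) give
$$
\mathcal R_n\ge c\sum_A\frac{\rho^{-|A|}}n=\frac{c\,(1+1/\rho)^m}n\ge c\,2^{-m}.\qquad\Box
$$

## Appendix B. Derivation of the bound for the closed form estimator

**Proof of Theorem 4.1.** The function $\Gamma_*$ is affine in each coordinate. We therefore have
$$
|H_{il}|\le V,\qquad |EH_{il}-K(x_i,x_l)|\le\beta
$$
for all $i\ge0$ and $l\ge1$, with the following values. If $q\ge1/2$, then $V=1$ and $\beta=0$. Otherwise we may assume that $L\ge1$, and Lemma 2.2 gives $\beta=n^{-q/12}$ and some $V\ge1$ with $V^6n^{-1/2}\le C\beta$. It suffices to prove the bound $CY\{(V/\lambda)^6n^{-1/2}+\beta/\lambda^2\}$.

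Both $\tilde f(x_0)$ and $f_{\lambda,X}(x_0)$ lie in $[-Y/\lambda,Y/\lambda]$, so we may assume that $\beta\le\lambda/2$. Put
$$
\bar M=EM,\qquad \bar m=Em,\qquad \bar Q=(\bar M+\lambda I)^{-1}.
$$
In operator norm, $\bar M$ is within $\beta$ of the true Gram matrix divided by $n$. Hence $\|\bar Q\|\le2/\lambda$, and the resolvent identity gives
$$
|\bar m\bar Qy-f_{\lambda,X}(x_0)|\le4Y\beta/\lambda^2 .
$$

Let $N=E(M\mid R')$, $A=M-N$ and $A'=N-\bar M$. We claim that
$$
E\|A^2\|_F^2+E\|AN\|_F^2+E\|NA'\|_F^2\le CV^4/n,\qquad E\|Ay\|^2\le4V^2Y^2, \tag{B.1}
$$
where $\|\cdot\|_F$ is the Frobenius norm.

To see this, consider the $(i,k)$ entry of each product. It is a sum over $l$ of terms bounded by $4V^2/n^2$. For $A^2$ and $AN$, the terms with $l\ne k$ are independent and centered given $R'$ and $R''_k$. For $NA'$, the terms with $l\ne i$ are independent and centered given $R'_i$. Each entry thus has second moment at most $CV^4/n^3$. The bound for $Ay$ follows in the same way.

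Define $Q=\lambda^{-1}(I-N\bar Q)$ and $T=Q(I-A/\lambda)$. Direct multiplication gives $(M+\lambda I)T=I-\mathcal E$, where
$$
\mathcal E=\lambda^{-2}A^2+\lambda^{-1}(NA'+AN)\bar Q(I-A/\lambda).
$$
We have
$$
\|Q\|\le3V/\lambda^2,\qquad \|T\|\le9V^2/\lambda^3,\qquad \|m\|\le V/\sqrt n,\qquad \|y\|\le Y\sqrt n .
$$
By (B.1), $E\|\mathcal E\|\le C(V/\lambda)^3n^{-1/2}$. Markov's inequality and the truncation show that the event $\|\mathcal E\|>1/2$ contributes within the required bound.

Outside this event, $M+\lambda I$ is invertible and
$$
m(M+\lambda I)^{-1}y=mQy-\lambda^{-1}mQAy+mT\mathcal E(I-\mathcal E)^{-1}y .
$$
The last two terms have mean absolute value at most $CY(V/\lambda)^6n^{-1/2}$. The first term is
$$
mQy=\lambda^{-1}\sum_lm_l\{y_l-(N\bar Qy)_l\}.
$$
Here $m_l$ depends only on $R''_l$, and $(N\bar Qy)_l$ depends only on $R'_l$. The summands are therefore independent. Their sum has mean $\lambda^{-1}\bar m(I-\bar M\bar Q)y=\bar m\bar Qy$ and variance at most $CV^4Y^2\lambda^{-4}/n$. Truncation cannot increase the error, so the theorem follows. $\Box$
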